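# Tamino: How Many Forwards Does Commitment Alignment Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

Agents who observe different messages can align their commitments by forwarding messages to one another. We ask how many they must forward. Suppose that an observer of both parties could align any two views with at most K forwards. We contribute Tamino, a local rule for deciding what to forward. Consider one instance of a Cupid commitment with e ≥ 1 exceptions and a fixed number of deadlines, each absolute or relative to a message. If forwards preserve timestamps and the parties share a clock, Tamino aligns them with O(Ke) forwards when the commitment is not nested and O(K·2^e) when it is. Our main result is that both bounds are tight in the worst case, for every K ≥ 2 and all large e. The lower bounds hold even for randomized procedures that exchange arbitrary control messages, charged by length.

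## 1 Introduction

A commitment tells its creditor what to expect of its debtor. In a decentralized system, each party computes the state of the commitment from the messages it has seen. The parties are *aligned* when the creditor expects no more than the debtor believes it owes [Chopra and Singh, 2009; 2015b].

Tosca [King et al., 2017] supports alignment for commitments written in Cupid [Chopra and Singh, 2015a] over protocols written in BSPL [Singh, 2011]. It adds a forwarding schema for every message that one party might need and lack. King et al. show, under a timing assumption, that every history can then be extended to an aligned one.

This guarantee leaves open how long the extension must be and how the agents are to find it. A complete enactment of a Tosca protocol includes every forward, although one might have sufficed. Each forward discloses a dealing with a third party, so agents have reason to send few. We therefore ask: *if every misalignment has a short repair, can agents who see only their own histories find a short repair?*

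The answer depends on the exceptions in the commitment, and on whether nesting lets it reuse them. Let K be the number of forwards an observer of both views needs in the worst case, and let e be the number of exceptions. In the model of Section 2, with a fixed positive number of deadlines, K ≥ 2, and e large, the worst-case costs are as follows.

| | Observer of both views | Best decentralized procedure |
|---|---|---|
| Without nesting | K | Θ(K·e) |
| With nesting | K | Θ(K·2^e) |

We advance on Tosca in three ways. First, we give a rule, Tamino, that tells a party when it may stay silent. It is the most permissive sound rule that consults only the time, the party's view, and the messages the two parties have shared. Second, we bound its forwards over an entire asynchronous enactment in terms of K, e, and the number of deadlines alone. Third, we prove matching lower bounds for all decentralized procedures. To our knowledge, these are the first lower bounds on the communication that commitment alignment requires.

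## 2 Background

### 2.1 BSPL

A BSPL protocol declares roles and message schemas. A role may emit a message when it knows the bindings of the message's ⌜in⌝ parameters and knows none for its ⌜out⌝ parameters. Channels are reliable but may delay and reorder messages. We write n for the number of schemas in the input protocol.

We consider one binding of a key shared by all schemas, under which each schema is instantiated at most once. A message is then a schema name with a nonnegative timestamp. An *enactment at time t* is a set of messages that the protocol allows to have been emitted by t. A *view* is a subset of an enactment. The view V_a of role a consists of the messages it has sent, received, or been forwarded.

### 2.2 Cupid

A commitment c(x, y, Cre, Det, Dis) has debtor x, creditor y, and expressions for its creation, detachment, and discharge. Expressions combine atoms by conjunction (⊓), disjunction (⊔), and exception (⊖).

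An *atom* m[l, r] asks for message m within a window. Each endpoint is a constant or has the form g + c for a message g. An endpoint is *known* in a view S if it is constant or g ∈ S. Omitted endpoints are 0 and ∞. In view S at time t:

- The atom *holds* if m ∈ S, both endpoints are known, and l ≤ time(m) < r.
- The atom is *closed* if r is known and r ≤ t. It is also closed if m ∈ S, l is known, and time(m) < l.

Both properties persist as S and t grow.

Cupid infers an exception only once the excepted event has failed. We formalize this with three values. An atom has value 1 if it holds, 0 if it is closed and does not hold, and ½ (pending) otherwise. Then

X ⊓ Y = min(X, Y),  X ⊔ Y = max(X, Y),  X ⊖ Y = min(X, 1 − Y).

A view *infers* an expression when the expression has value 1. The lifecycle events are those of Tosca's rules R8–R12:

- created = Cre
- detached = Cre ⊓ Det
- discharged = (Cre ⊔ Det) ⊓ Dis
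- expired = Cre ⊖ Det
- violated = (Cre ⊓ Det) ⊖ Dis

A *nested* commitment refers by name, without cycles, to lifecycle events of other commitments. A reference stands for the corresponding expression. A *flat* commitment has no references. We do not treat windows placed on, or measured from, lifecycle events.

The *number of exceptions* e counts each ⊖ written in the commitment and in those it refers to, directly or indirectly. It also counts one for each distinct expired or violated event referred to. The *number of deadlines* w counts the distinct closing conditions of atoms that can become true. Thus all atoms m[, r] with the same finite r count once, and atoms without a window do not count.

### 2.3 Alignment and Forwarding

A *requirement* (a, φ, b) states that if V_a infers φ, then so does V_b. Following King et al., the parties are *aligned* when five requirements hold:

- (y, φ, x) for φ = created, detached, violated;
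- (x, φ, y) for φ = discharged, expired.

A *forward* copies one message from its sender's view into its recipient's view. Any holder of a message may forward it. Forwards affect only commitment inference, and neither enable nor disable messages of the input protocol.

King et al. assume that delays do not change what is inferred from a message. We realize this assumption by having every copy carry the original sender's timestamp, and by evaluating commitments against a common clock.

## 3 Technical Motivation

### 3.1 Short Repairs

In Listing 1, a customer C orders a machine with p parts from a merchant M. The customer may report faulty parts to an insurer I, and the merchant may report parts that show tampering. Payment is due on shipment unless some part is faulty. Tampering with any faulty part voids that excuse.

```
C ↦ M: order[out oID]
M ↦ C: ship[in oID, out sID]
C ↦ I: fault_i[in oID, in sID, out fID_i]     (i = 1..p)
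M ↦ I: tamper_i[in oID, in sID, out tID_i]    (i = 1..p)
C ↦ M: pay[in oID, out pID]

commitment Payment C to M
 create    order
 detach    ship[,30] ⊖ (Faulty ⊖ Tampered)
 discharge pay
where Faulty   = ⊔_i fault_i[,30]
      Tampered = ⊔_i (fault_i[,30] ⊓ tamper_i[,30])
```
*Listing 1: Message schemas and a flat commitment with two exceptions and one deadline.*

Tosca synthesizes 2p forwarding schemas here. Yet once the messages between C and M have arrived, two forwards always suffice. If the parties between them hold timely fault and tamper reports for the same part, let both have that pair. Otherwise, if either holds a timely fault report, let both have it. They then agree on Faulty and Tampered.

### 3.2 Repairs Requiring Interaction

Suppose the deadline has passed and the merchant holds all p tamper reports. It infers detachment whatever faults it learns of. If it must choose its forwards without hearing from the customer, it must send all p reports. Omitting tamper_i leaves it misaligned with a customer who holds only fault_i.

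Interaction avoids this cost. On the messages both parties share, the commitment is detached. The customer disagrees and forwards one fault report, which reverses that conclusion. If the merchant has the matching tamper report, it forwards that report and reverses the conclusion again. Tamino generalizes this exchange.

### 3.3 Summary

Each turn of such an exchange reverses what the shared messages imply, and the exceptions and deadlines limit how often that can happen. One might hope that cleverer agents could skip the intermediate turns, perhaps by hashing or binary search. Section 5.3 shows that in the worst case they save only a constant factor.

## 4 Forwarding on Demand

### 4.1 Repairs

A message of the input protocol is *direct* for two roles if one is its sender and the other its receiver. Direct messages need no forwarding.

**Definition 1.** The *repair number* of a commitment over a protocol is the least K with the following property. Take any time t, any enactment at t, and any subsets V_x and V_y of it that contain the same direct messages. Then there are X ⊆ V_x and Y ⊆ V_y with |X| + |Y| ≤ K such that V_x ∪ Y and V_y ∪ X are aligned at t.

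The repair number is finite because equal views are aligned. In Definition 1, X and Y are chosen with knowledge of both views. The next definition withholds that knowledge.

**Definition 2.** A *repair procedure* for a commitment and protocol assigns a randomized program to each role, including third parties.

- It starts from a history of the input protocol with nothing in transit. The evaluation time stays fixed and no further input messages are emitted.
- Each program knows its own history. At the start, and on each reception, it may send forwards and arbitrary control messages to any role. Only forwards change views.
- For every starting history and delivery policy, it ends with the parties aligned with probability at least 2/3.

A forward costs 1. A control message of s bits costs max(1, ⌈s / log₂ n⌉). The *cost* of the procedure is the greatest total cost of any execution.

One unit of cost thus buys either a forward or enough bits to name a schema.

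### 4.2 Claims and Rebuttals

**Definition 3.** The *ground* G_ab of role a toward role b consists of the messages in V_a that are direct for a and b, that a has forwarded to b, or that a has received in a forward from b.

Role a can compute G_ab locally, and it only grows. When nothing is in transit between a and b, we have G_ab = G_ba.

**Definition 4 (Tamino).** Each requirement (a, φ, b) gives rise to two *moves*, each performed as one local step.

- **Claim.** If V_a infers φ and G_ab does not, then a forwards to b an inclusion-minimal X ⊆ V_a ∖ G_ab such that G_ab ∪ X infers φ.
- **Rebuttal.** If G_ba infers φ and V_b does not, then b forwards to a an inclusion-minimal X ⊆ V_b ∖ G_ba such that G_ba ∪ X does not infer φ.

Two roles are *settled* when nothing is in transit between them and neither can move toward the other.

A suitable X always exists, since the whole remainder of the mover's view has the required effect.

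To compare Tamino with other rules for staying silent, we use the following notion.

**Definition 5.** A *silence test* for a party is a predicate Q(G, V, t) on its ground, its view, and the time. It must be true whenever V = G, since the party then has nothing left to forward. Tests Q_x and Q_y are *sound* for a commitment if Q_x(G, V_x, t) and Q_y(G, V_y, t) together imply alignment at t. Here V_x and V_y range over subsets of a common enactment that extend G by messages that are not direct.

## 5 Properties

### 5.1 Alignment

**Theorem 1.** Let the roles forward according to Tamino for a finite set of commitments.

1. Settled roles are aligned on every commitment between them.
2. Suppose that time increases without bound and that a role that remains able to move eventually moves. Then from some point on, every pair of roles is settled.
3. If a party passes a silence test belonging to a sound pair for a commitment, then it has no Tamino move for that commitment.

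*Proof.* (1) Settled roles have the same ground G. Take a requirement (a, φ, b) and suppose V_a infers φ. Since a cannot claim, G infers φ. Since b cannot rebut, V_b infers φ.

(2) There are finitely many input messages, and each move enlarges a ground, so there are finitely many moves. After the last delivery and the last finite deadline, no view, ground, or value changes. A move enabled then would remain enabled, so a further move would occur, a contradiction.

(3) Let the party pass its test with ground G and view V. Give the other party the view G, with which it also passes. By soundness, V and G are aligned. An enabled claim or rebuttal would be a violated requirement between exactly these two views. ∎

Thus having no move is a sound silence test, and every other sound test is at least as demanding.

### 5.2 Upper Bounds

**Lemma 1.** A move for a commitment with repair number K forwards at most K messages.

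*Proof.* Let the mover have ground G and forward X. No message in X is direct. Apply Definition 1 with view G ∪ X for the mover and view G for the other party. These views violate the requirement that prompted the move.

A repair can add nothing to the mover's view. It therefore adds to G a set X′ ⊆ X, with |X′| ≤ K, that changes whether φ is inferred. By minimality, X′ = X. ∎

A *chain* is a sequence of views and times (S₀, t₀), (S₁, t₁), …, nondecreasing in both components. For θ ∈ {½, 1}, a *θ-fall* of an expression is a step at which its value goes from at least θ to below θ. A *θ-rise* is the reverse. Rises and falls alternate, so their numbers differ by at most one.

The next lemma adapts the classical bounds for Boolean circuits [Markov, 1958] and formulas [Morizumi, 2009] to three values and deadlines.

**Lemma 2.** Along any chain, a lifecycle event has at most (w + 1)(g + 1) − 1 one-falls. Here g = e + 1 for a flat commitment and g = 2^(e+1) − 1 for a nested one.

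*Proof.* Each closing condition becomes true at most once. Removing the at most w steps where this happens leaves at most w + 1 segments. Within a segment, every atom is nondecreasing. It suffices to show that each segment has at most g one-falls.

A θ-fall of a minimum or maximum is a θ-fall of one of its operands. A θ-fall of 1 − Y is a θ′-rise of Y, where θ′ = 3/2 − θ. A lifecycle event uses at most e + 1 exceptions.

*Flat case.* We show by induction that, for both values of θ, an expression has at most as many θ-falls as occurrences of ⊖. Atoms have none, and the bounds add under ⊓ and ⊔. If X and Y have i and j occurrences, then X ⊖ Y has at most i + (j + 1) θ-falls.

*Nested case.* Number the distinct exceptions X_j ⊖ Y_j so that the operands of each use only earlier ones. Let D_j(θ) be the set of steps at which some 1 − Y_i with i ≤ j has a θ-fall.

An expression using only the first j exceptions is built by min and max from atoms and the terms 1 − Y_i with i ≤ j. Its θ-falls therefore lie in D_j(θ). Applying this observation to Y_j, which uses only the first j − 1 exceptions, gives

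|D_j(θ)| ≤ |D_(j−1)(θ)| + |D_(j−1)(θ′)| + 1.

Since D₀(θ) is empty, |D_j(θ)| ≤ 2^j − 1. Take j ≤ e + 1. ∎

**Theorem 2.** Let a commitment have repair number K, e exceptions, and w deadlines. In any run, the number of messages Tamino forwards for that commitment is at most

- 10K(w + 1)(e + 2) if it is flat, and
- 20K(w + 1)·2^e if it is nested.

These bounds hold however input messages, deliveries, the passage of time, and moves for other commitments are interleaved.

*Proof.* Fix a requirement (a, φ, b), and let d be the bound of Lemma 2. List a's ground and the time just before and just after each of its claims for this requirement. The list is a chain, and φ has a one-fall between any two consecutive claims. So there are at most d + 1 claims.

Likewise, each rebuttal is itself a one-fall on a chain of b's grounds, so there are at most d rebuttals. By Lemma 1, the five requirements cost at most 5K(2d + 1) ≤ 10K(w + 1)(g + 1) forwards. ∎

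In particular, a forward for one commitment may disturb another, but the total cost is at most the sum of the individual bounds. If each role moves whenever it can, Tamino is a deterministic repair procedure with these costs and no control messages.

### 5.3 Lower Bounds

**Theorem 3.** There are constants γ > 0 and e₀ such that the following holds for all K ≥ 2 and e ≥ e₀.

1. Some flat commitment has no repair procedure of cost below γKe.
2. Some nested commitment has no repair procedure of cost below γK·2^e.

In each case the commitment has repair number at most K, at most e exceptions, and one deadline, and its input protocol is safe and live.

We construct a commitment that the parties can align only by finding a violated constraint in an inconsistent system of parity constraints. This is the Tseitin search problem, studied for decision trees by Lovász et al. [1995] and for communication by Göös and Pitassi [2018], among others. We use two published results.

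**Expanders** [Marcus et al., 2015, Theorem 1.1]. For every even N there is a 3-regular bipartite multigraph on N vertices whose nontrivial eigenvalues have absolute value at most 2√2. By the standard spectral bound, every set U of at most N/2 vertices then has at least (3 − 2√2)|U|/2 ≥ |U|/12 edges leaving it.

**Lifting** [Chattopadhyay et al., 2021, Theorem 1.2, for the inner product]. There is a constant c₀ with the following property. Let a search problem on u bits have randomized query complexity D at error ½, and let s ≥ max(48, c₀ log₂ u). Replace each input bit by the inner product modulo 2 of two s-bit strings, one held by each of two players. The resulting problem has public-coin communication complexity Ω((D − O(1))·s) at error ⅓.

#### The protocol

Fix such an expander Γ on N ≥ 100 vertices, with sides L and R, and a vertex v₀ ∈ L. Fix k ≥ 1 and put β = ⌈max(48, c₀)·log₂(2Nk)⌉. The debtor x and creditor y report to separate auditors x′ and y′.

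```
x  ↦ y : open[out ID]
y  ↦ y′: rep_(v,j,σ)[in ID, out p_(v,j)]     (v in L)
x  ↦ x′: rep_(v,j,σ)[in ID, out p_(v,j)]     (v in R)
x′ ↦ x : void[in ID, in p_(v0,1)]
```
*Listing 2: The protocol for Theorem 3, with key ID, 1 ≤ j ≤ k, and σ ∈ {0,1}^(3β).*

Reports with the same (v, j) share an ⌜out⌝ parameter, so at most one of them is sent. Only one role can bind each parameter, and every enactment can go on to bind them all. The protocol is therefore safe and live. The message void is never sent, because x′ never learns p_(v₀,1). Since n = Nk·2^(3β) + 2, we have log₂ n = O(β).

A vertex is *complete* in a view if the view has a report for it, stamped before time 1, for each j. Its k reports together assign a string of kβ bits to each of its three edges. For an edge f whose ends are both complete in the enactment, let z_f be the inner product of the two strings assigned to f. For a set U of complete vertices, define

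q(U) = [v₀ ∈ U] + Σ z_f (mod 2),

where the sum is over the edges with both ends in U. Abbreviate o = open[, 1] and ν = void[, 1].

#### The commitment

**Lemma 3.** There is an expression Det, all of whose atoms have the form m[, 1], with the following value on a view whose set of complete vertices is U.

- For t < 1, the value is ½.
- For t ≥ 1, the value is 1 if o holds and q(U) = 1, and is 0 otherwise.

Det can be written flat with N exceptions, or nested with 1 + ⌈log₂(N + 1)⌉ exceptions.

*Proof.* For t ≥ 1 every atom is closed, so the operators are Boolean. For 1 ≤ j ≤ N, define two expressions without exceptions:

- T_j says that at least j vertices are complete.
- F_j is the disjunction, over all j-element vertex sets and all choices of their reports that give q = 1, of the conjunction of those reports.

When |U| = j, the value of F_j is q(U). Suppose Eq_j expresses |U| = j whenever t ≥ 1 and o holds. Put

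Det = ν ⊔ ((o ⊖ ν) ⊓ ⊔_j (Eq_j ⊓ F_j)).

For t < 1 we have ν = ½ and o ⊖ ν ≤ ½, so Det = ½. For t ≥ 1 we have ν = 0, and Det has the stated value because q(∅) = 0.

In the flat case, take Eq_j = T_j ⊖ T_(j+1) for j < N, and Eq_N = T_N. Together with o ⊖ ν, this uses N exceptions.

In the nested case, we compute the binary digits of |U| as in Fischer [1975]. Let ℓ = ⌈log₂(N + 1)⌉. For i = ℓ − 1, …, 0, define

B_i = ⊔_h (P_(i,h) ⊓ T_((2h+1)·2^i)),  B′_i = o ⊖ B_i.

Here h ranges over the nonnegative integers with (2h + 1)·2^i ≤ N. The conjunction P_(i,h) contains B_j or B′_j for each j > i, chosen to say that the digits above position i spell h. It is omitted when i = ℓ − 1.

By downward induction, when t ≥ 1 and o holds, B_i is digit i of |U| and B′_i is its complement. Each Eq_j is then a conjunction of these expressions. Write each B′_i once, as the create condition of an auxiliary commitment, and elsewhere refer to that commitment's created event. This uses ℓ + 1 exceptions in all. ∎

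Our commitment is c(x, y, o, Det, void). It has one deadline. The atom void has no window and always has value ½, so no view infers discharged or violated. Consider two views with the same direct messages, whose sets of complete vertices are U_x and U_y. They are misaligned exactly when

t ≥ 1, o holds, q(U_y) = 1, and q(U_x) = 0.  (1)

**Lemma 4.** The commitment has repair number at most 2k.

*Proof.* Suppose (1) holds, and let U be the set of vertices complete in V_x ∪ V_y. For one of the parties, say a, we have q(U_a) ≠ q(U).

Consider the map W ↦ q(U_a ∪ W) + q(U_a) on subsets of U ∖ U_a. It is a nonzero multilinear polynomial over GF(2) in the membership variables of W, of degree at most two. Let W consist of the variables of one of its monomials of least degree. Then |W| ≤ 2, and the polynomial equals 1 at W.

The other party holds whichever of the at most 2k reports for W that a lacks. Forwarding them changes a's set of complete vertices to U_a ∪ W. This flips a's value of q, so (1) fails. ∎

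#### Alignment requires a search

Call a history *full* if open and reports completing every vertex have been sent and delivered, nothing has been forwarded, and t = 1. We fix the order and timestamps of these messages, all before time 1, independently of the strings σ. In a full history U_y = L and U_x = R. Since Γ is bipartite, q(L) = 1 and q(R) = 0, so the parties are misaligned.

Call a vertex v *odd* if [v = v₀] + Σ_(f∋v) z_f = 1 (mod 2). Summing over all vertices counts each edge twice, so an odd vertex exists. Let odd(W) be the number of odd vertices in W. For L′ ⊆ L and R′ ⊆ R,

q(R ∪ L′) = odd(L′),  q(L ∪ R′) = 1 + odd(R′)  (mod 2).  (2)

By (1) and (2), forwarding the k reports of any one odd vertex aligns a full history. Conversely, once the parties are aligned, one of them holds all the reports of an odd vertex from the other side. That party can recognize the vertex as odd, because it holds the reports of all its neighbors.

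It remains to show that odd vertices are hard to find. The argument is of a familiar kind for Tseitin constraints, and we include it for completeness.

**Lemma 5.** A randomized decision tree that queries at most N/100 of the bits z_f fails to output an odd vertex with probability at least 3/4 on some input.

*Proof.* We use the standard fact that, on a connected graph with s vertices and u edges, prescribed vertex parities with even total are realized by exactly 2^(u−s+1) edge assignments.

Choose a vertex v uniformly. Then choose z uniformly among the assignments for which v is the only odd vertex. It suffices to bound the error, on this distribution, of a deterministic tree that never repeats a query.

At a node ρ of the tree, let F be the set of queried edges, and let c be the number of components of Γ − F. By expansion, the components of size at most N/2 contain at most 24|F| ≤ 0.24N vertices in total. So there is one *giant* component, with at least 0.76N vertices.

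The answers so far determine the parity of the number of odd vertices in each component. Call ρ *good* if this number is odd for the giant and even for every other component. Give ρ the weight π(ρ) = 2^(c−1−|F|).

The root is good and has weight 1. Suppose a good node queries an edge f.

- If f is not a bridge of Γ − F, both children are good and each has half the weight.
- If f is a bridge, it splits a component in two, and the two answers give opposite parities to each part. Exactly one child is good, and its weight is unchanged.

Hence the weights of the good leaves sum to 1.

Let ρ be a good leaf, let v lie in its giant, and let u = 3N/2 be the number of edges of Γ. Of the 2^(u−N+1) assignments in which only v is odd, exactly 2^(u−|F|−N+c) reach ρ. So ρ is reached with probability π(ρ) given v.

The output at ρ is correct for at most one such v. The error probability is therefore at least

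Σ_ρ π(ρ)·(0.76N − 1)/N ≥ 3/4,

where the sum is over the good leaves. ∎

*Proof of Theorem 3.* Take a repair procedure of cost C. We turn it into a two-player protocol for finding an odd vertex. Alice holds the strings at the L-ends of the edges, and Bob holds those at the R-ends. These strings determine a full history. Alice simulates y and y′, and Bob simulates x and x′.

The players take turns, each starting its roles on its first turn. On a turn, a player delivers the messages addressed to its roles, in a fixed order, until none remain. It then transmits all the messages addressed to the other side. Once both have started, they stop at the first empty transmission.

A forward is determined by its schema name, since the timestamps are fixed. Each unit of cost therefore takes O(log n) bits, including addressing and framing. There are at most C + 2 turns, so the simulation uses O((C + 1)β) bits.

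With probability at least 2/3, the simulated parties end aligned. By (2), one player can then name an odd vertex using O(log N) further bits. By Lemma 5 and lifting with s = kβ, this task requires Ω(Nkβ) bits for large N. Hence C = Ω(Nk).

Finally, take k = ⌊K/2⌋, so that the repair number is at most K by Lemma 4. For part 1, take N = 2⌊e/2⌋. For part 2, take N = 2^(e−1) − 2. By Lemma 3, each commitment has at most e exceptions. ∎

The case K = 2 shows the gap most clearly. A full history then has N + 1 messages, and a single well-chosen forward aligns it. Yet every repair procedure costs Ω(N) in the worst case, which is within a constant factor of forwarding everything.

**Remark.** The expressions in Lemma 3 can be given size polynomial in Nk. Thresholds have polynomial-size monotone formulas [Valiant, 1984], and each B_i can be named just as B′_i is. For F_j, take a polynomial-size formula for q with negations only at its leaves. Replace a negated string bit by the disjunction of the reports that set that bit to 0. Following Berkowitz [1982], replace "v is not complete" by "at least j other vertices are complete", which is equivalent when |U| = j.

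## 6 Conclusions

Tamino has a party speak only when the shared messages put it in a worse position than its own view does. For a fixed number of deadlines, the worst-case price of not seeing the other party's view is linear in the number of exceptions, and exponential when commitments are nested. Randomization, control messages, and help from third parties improve this worst case by at most a constant factor.

Tosca [King et al., 2017] is the closest work, and supplies our notion of alignment and our lifecycle expressions. It determines which forwards should be available, whereas we determine when to send them and how many are needed. Chopra and Singh [2009; 2015b] have parties notify each other of detachment and discharge, in a language without Cupid's deadlines and nesting. Our claims descend from those notifications, and our rebuttals from Tosca's reversal of direction under an exception. Clouseau [Singh and Chopra, 2020] generates correct, safe, and live protocols from commitments. As far as we know, none of these works relates the messages sent to the size of a shortest repair.

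Moving only when the move changes the current outcome resembles relevance in persuasion dialogues [Prakken, 2005]. Aaronson [2005] studies the communication that Bayesian agents need to agree. Kubjas and Skachek [2017] study computing a function of the union of two parties' sets. Alignment differs from the latter task, since aligned parties may both be wrong about what their pooled views imply.

The counting of negations, the Tseitin problem, and the lifting theorem are established tools. The new step in the lower bound is a commitment for which every pair of views has a short repair, while every repair of a full history exposes a violated constraint.

Several directions remain. Our bounds are tight over classes of commitments, and a particular commitment may admit a cheaper procedure. We have not shown that the factor w + 1 in Theorem 2 is necessary, and Theorem 3 does not cover K = 1. We also assume that agents follow the rule. Finally, composite keys let one commitment instance depend on unboundedly many messages. It would be useful to know which such commitments can still be aligned with a bounded number of forwards.
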